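# Subjects versus replicates in latent variable Ising models with hubs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two replicates per subject identify an Ising model whose latent variables are constant within subjects. We show that two can be far too few to learn it. We consider models on $p$ nodes with a subject-specific latent field. A fixed number $k\ge2$ of hubs meets every edge, the edge weights are bounded away from zero and infinity, and low-order marginal probabilities exceed a small constant. Without latent variables, $O(p^2\log p)$ observations recover the graph. With latent variables and $R\ge2$ replicates, the minimax number of subjects lies, for large $p$, between
$$cR^{-1}\exp(pe^{-CR})\qquad\text{and}\qquad p^{C}\exp(Cpe^{-cR}).$$
Every fixed $R$ therefore requires exponentially many subjects, and order $\log p$ replicates are necessary and sufficient for a polynomial budget. The lower bound lets the number of latent variables grow with $p$, but none of them acts on the endpoints of the undetectable edge. The upper bound is attained by a slightly biased estimating equation. For one model in the class, estimating functions that remove the latent variables exactly need at least order $p/\log p$ replicates to have polynomial asymptotic variance.

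*Some key words*: Experimental design; Incidental parameter; Ising model; Minimax lower bound; Moment matching.

## 1. INTRODUCTION

An investigator with a fixed budget must decide between recruiting more subjects and measuring each subject more often. When subjects differ in unmeasured ways, some replication is needed to separate these differences from the parameters of interest (Neyman & Scott, 1948). The amount of replication that identifies the parameters, however, need not be enough to estimate them from a realistic number of subjects. In this paper, we quantify the difference for a class of graphical models.

Latent variables in graphical models are usually handled by restricting their effects, for instance to have low rank (Chandrasekaran et al., 2012) or small metric entropy (Shah et al., 2022). Tan et al. (2016) showed that replication makes such restrictions unnecessary. With two replicates per subject, a pairwise conditional likelihood removes the latent variables exactly, and the resulting rate of convergence does not involve their number. The error bounds depend on curvature constants of the loss, which are bounded from below there only for Gaussian data. Jin et al. (2020) allowed correlated replicates and changing latent effects, with error bounds for the Gaussian case. Simulations in Tan et al. (2016, Fig. 2) suggest that more than two replicates can be worthwhile. For Gaussian data the gain is limited, since the difference of two replicates is an observation free of latent effects.

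We show that for binary data the gain can be exponential, whatever method is used. We study graphs in which a fixed number of hubs meets every edge, an idealisation of the networks considered by Tan et al. (2014). We assume bounded edge weights and non-degenerate low-order marginals. In this class, the logarithm of the minimax number of subjects is of order $p$ for two replicates. It is bounded above and below by geometrically decaying functions of $R$ until $R$ is of order $\log p$.

Exponential lower bounds for Ising models are known without latent variables (Santhanam & Wainwright, 2012). They rely on groups of variables that almost always agree, which our assumptions exclude: our class can be learned from polynomially many observations when there are no latent variables. The hardness results of Bresler et al. (2019) for hidden variables are computational, and concern unreplicated data. In the incidental parameter literature, exact elimination is studied by Andersen (1970) and Bonhomme (2012), and approximate elimination by Dhaene & Weidner (2023) and Beyhum et al. (2026). We know of no earlier result that gives the present trade-off between subjects and replicates.

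Several ingredients are borrowed. Two nodes with many common neighbours appear as a difficult example in Bento & Montanari (2011). The duality between moment matching and polynomial approximation is used as in Lepski et al. (1999) and Wu & Yang (2016). The usual product priors do not suffice here, because an edge weight must be exactly the same for every subject. We replace them with a random walk whose drift cannot be seen in $R$ replicates. Our estimator combines inverse binomial sampling (DeGroot, 1959) with the truncation of a Taylor series, in the spirit of Barvinok (2016).

## 2. A MODEL FOR REPLICATED DATA WITH HUBS

### 2·1. *Review of the latent variable model with replicates*

For $x\in\{-1,1\}^p$, let
$$P_{\beta,\eta}(x)\propto\exp\Big(\sum_{j<l}\beta_{jl}x_jx_l+\sum_j\eta_jx_j\Big).\tag{1}$$
Nodes $j$ and $l$ are joined by an edge if $\beta_{jl}\neq0$. Each of $n$ independent subjects has a latent field $\eta\in\mathbb R^p$, drawn from an unknown distribution $G$. Given $\eta$, the subject's replicates $X^1,\dots,X^R$ are independent with distribution (1). The data from one subject thus have distribution
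$$Q^R_{\beta,G}=\int P_{\beta,\eta}^{\otimes R}\,dG(\eta).$$
This is the binary case of equation (2) and Assumptions 1 and 2 of Tan et al. (2016), with $\eta_j$ collecting the effects of the latent variables on node $j$. Those authors also take the joint distribution of the observed and latent variables to be pairwise. Remark 1 below shows that our lower bound holds under this restriction too.

### 2·2. *Graphs with hubs*

Fix an integer $k\ge2$ and constants $0<a\le b$ and $0<\alpha\le(1+3e^{4a})^{-(2k+1)}$.

DEFINITION 1. *The class $\mathcal M_p$ consists of the pairs $(\beta,G)$ such that:*

(i) *some unknown set of $k$ nodes meets every edge;*

(ii) *$a\le|\beta_{jl}|\le b$ on every edge;*

(iii) *for $G$-almost every $\eta$, each configuration of at most $2k+1$ nodes has probability at least $\alpha$ under $P_{\beta,\eta}$.*

Our lower bounds use the following special case.

*Example* 1. Nodes 1 and 2 are hubs and have zero field. A *pair* with sign $\epsilon=\pm1$ and parameter $t\in[2,3]$ consists of two further nodes, with fields $(\log t)/2$ and $-(\log t)/2$. Each is joined to node 1 with weight $a$ and to node 2 with weight $\epsilon a$. There are $q=\lfloor(p-2)/4\rfloor$ positive pairs and $q$ negative pairs. Any remaining nodes are isolated and have zero field.

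Summing over a pair multiplies the weight of $(x_1,x_2)$ by $t+t^{-1}+2\cosh\{2a(x_1+\epsilon x_2)\}$. This is proportional to $\exp\{\epsilon\psi(t)x_1x_2\}$, where
$$\psi(t)=\frac12\log\frac{(t+A)(t+A^{-1})}{(t+1)^2},\qquad A=e^{4a}.$$
Hence $(X_1,X_2)$ is uniformly distributed whenever
$$\beta_{12}+\sum_{\rm pairs}\epsilon\,\psi(t)=0.\tag{2}$$
Given the hubs, the other nodes are independent. Each conditional probability for a node in a pair has the form
$$\frac{t}{t+u}\quad\text{or}\quad\frac{u}{t+u},\qquad u\in\{A^{-1},1,A\},\tag{3}$$
and is at least $(1+3A)^{-1}$. Therefore (2) implies condition (iii).

### 2·3. *From replicates to a nearly nuisance-free estimator*

Let $B$ be a set of between $k$ and $2k$ nodes. If $B$ meets every edge, then for a given subject
$$P_{\beta,\eta}(x)=\mathrm{pr}(X_B=x_B\mid\eta)\prod_{j\notin B}\mathrm{pr}(X_j=x_j\mid X_B=x_B,\eta).\tag{4}$$
Fix $j<l$. Let $x^{(1)},\dots,x^{(4)}$ be the configurations that equal $1$ outside $\{j,l\}$, and give $x^{(\nu)}$ the sign $x^{(\nu)}_jx^{(\nu)}_l$. Raising (4) to these signs and multiplying gives
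$$\theta_{jl}:=e^{4\beta_{jl}}=\prod_v\pi_v^{\sigma_v}.\tag{5}$$
There are at most $4p$ factors, with $\sigma_v=\pm1$ and $\pi_v\in[\alpha,1]$. Each $\pi_v$ depends on the subject, but the product does not.

We first consider a single factor. In a sequence of independent trials with success probability $\pi$, let $T$ be the number of failures before the first success. For an integer $d\ge1$, define polynomials in a complex variable $z$ by
$$g_M(z)=\prod_{s=1}^M(1-z/s),\qquad \hat h^{+}(z)=g_{T\wedge d}(z),\qquad \hat h^{-}(z)=g_{T\wedge d}(-z)-I(T\ge d).$$
Both $\hat h^+$ and $\hat h^-$ depend on the first $d$ trials only. For a polynomial $f(z)=\sum_sf_sz^s$ and $y>0$, write $\|f\|_y=\sum_s|f_s|y^s$.

PROPOSITION 1. *Let $\pi\in[\alpha,1]$, $\sigma=\pm1$ and $h^\sigma=E(\hat h^\sigma)$. There is a constant $C_1\ge1$, depending only on $\alpha$, such that:*

(a) $h^\sigma(1)=\pi^\sigma h^\sigma(0)$;

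(b) $|h^\sigma(z)\pi^{-\sigma z}-1|\le C_1e^{-\alpha d/2}$ *for* $|z|\le2$;

(c) $\|\hat h^\sigma\|_y\le e^{dy}$ *for* $y>0$.

We obtain $d$ trials for every factor in (5) as follows. From the first $4d$ replicates, allot $d$ to each $\nu$, and record whether $X_B=x_B^{(\nu)}$. Let $\mathcal E$ be the event that every configuration of $X_B$ occurs at least $4d$ times among the other $R-4d$ replicates. On $\mathcal E$, select four disjoint groups of $d$ of these replicates, with $X_B=x_B^{(\nu)}$ in group $\nu$, by a rule that uses only the values of $X_B$. In group $\nu$, record for each node outside $B$ whether it agrees with $x^{(\nu)}$.

Let $\hat h_v^{\sigma_v}$ be the polynomial computed from the trials for factor $v$, and put
$$\hat F(z)=I(\mathcal E)\prod_v\hat h_v^{\sigma_v}(z)=\sum_{s\ge0}\hat F_sz^s,\qquad U=\hat F_0,\qquad V=\sum_{s=0}^m\hat F_s.\tag{6}$$
By Proposition 1(a), $\hat F(1)-\theta_{jl}\hat F(0)$ has mean zero for every subject, but it may be extremely variable. Truncating at degree $m$ controls the variability at the cost of a small bias.

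The statistics (6) can be computed for any $B$, whether or not it meets every edge. Let $\zeta=1-e^{-4a}$.

*Algorithm* 1. Estimation of the graph.

1. For every $B$ with $k\le|B|\le2k$ and every $j<l$, average $U$ and $V$ over subjects. Set $\hat\theta^B_{jl}=\bar V/\bar U$, or $\hat\theta^B_{jl}=1$ if $\bar U=0$.
2. Find a set $\hat B$ of size $k$ such that $|\hat\theta^{\hat B\cup B'}_{jl}-\hat\theta^{\hat B}_{jl}|\le\zeta/4$ for all $j<l$ and all $B'$ of size $k$. If there is none, return the empty graph.
3. Join $j$ and $l$ if $|\hat\theta^{\hat B}_{jl}-1|>\zeta/2$.

## 3. THEORETICAL RESULTS

### 3·1. *Notation*

The letters $c$ and $C$ denote positive constants that depend only on $(k,a,b,\alpha)$ and may change from line to line. Throughout, $p$ exceeds such a constant, and estimators may depend on $(k,a,b,\alpha)$. We write $\mathrm{TV}$ for total variation distance.

Let $n^*(p,R)$ be the smallest $n$ for which some estimator, given $n$ subjects with $R$ replicates each, recovers the graph with probability at least $3/4$ for every member of $\mathcal M_p$. All proofs are in the Supplementary Material.

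### 3·2. *Lower bound*

We first record that the class is not difficult in the absence of latent variation.

PROPOSITION 2. *Over the members of $\mathcal M_p$ for which $G$ is a point mass at an unknown location, the graph can be recovered with probability at least $3/4$ from $Cp^2\log p$ observations.*

The situation changes when the field varies between subjects.

THEOREM 1. *For every $R\ge1$, there are $(\beta^0,G^0)$ and $(\beta^1,G^1)$ in $\mathcal M_p$, both of the form in Example* 1*, such that:*

(a) *$\beta^0_{12}=0$ and $\beta^1_{12}=a$, while all other entries of $\beta^0$ and $\beta^1$ agree;*

(b) *under both $G^0$ and $G^1$, $\eta_1=\eta_2=0$ and $\max_j|\eta_j|\le1$;*

(c) $\mathrm{TV}(Q^R_{\beta^0,G^0},Q^R_{\beta^1,G^1})\le CR\exp(-pe^{-CR})$.

*Consequently, $n^*(p,R)\ge cR^{-1}\exp(pe^{-CR})$.*

The edge in Theorem 1 has constant strength, every other weight may be revealed, and the latent effects are bounded and act only on nodes of degree two. The bound extends to any class containing the example, such as the corresponding class of graphs of treewidth two. Adding isolated nodes shows that $p$ can be replaced by the maximum degree in a larger, sparse graph.

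*Remark* 1. Each model in Theorem 1 can be approximated arbitrarily well by a jointly pairwise binary model, as in equation (3) of Tan et al. (2016), with $O(p^2R^2)$ latent variables. Parts (a) and (c) continue to hold. Part (b) and condition (iii) hold outside an event of arbitrarily small probability.

Theorem 1 does not contradict the bounds of Tan et al. (2016), which are stated in terms of the curvature of their loss. It shows that, for binary data and fixed $R$, no choice of loss gives a sample size polynomial in the degree uniformly over the latent variables, even where Proposition 2 applies.

### 3·3. *Upper bound*

The doubly exponential dependence on $R$ in Theorem 1 is attained.

THEOREM 2. *For every $R\ge2$,*
$$n^*(p,R)\le p^C\exp(Cpe^{-cR}).$$
*When $R$ exceeds a constant, Algorithm* 1 *attains this bound for suitable $d$ and $m$. For smaller $R$, it does so with* (6) *replaced by two indicator statistics. The number of arithmetic operations is polynomial in $n$, $p$ and $R$.*

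COROLLARY 1. *If $2\le R\le c\log p$, then*
$$p^{1/2}\le pe^{-CR}\le\log n^*(p,R)\le Cpe^{-cR}.$$
*If $R\ge C\log p$, then $n^*(p,R)\le p^C$.*

Thus a total budget $nR$ that is polynomial in $p$ suffices with a large multiple of $\log p$ replicates per subject, and is insufficient with a small multiple.

*Remark* 2. Two hubs are needed for this phenomenon. If a single node meets every edge, then two replicates and $C\log p$ subjects suffice.

### 3·4. *Nuisance-free estimating functions*

We next show what exact elimination of the latent variables would cost. In Example 1, give every pair the parameter $t=2$, and call the resulting field $\eta^0$. Treat $\vartheta=\beta_{12}$ as the only unknown weight.

Call a real function $\phi(X^1,\dots,X^R;\vartheta)$, differentiable in $\vartheta$, *nuisance-free* if it has mean zero for all $(\vartheta,\eta)$ in a neighbourhood of $(0,\eta^0)$ in $\mathbb R^{p+1}$. The scores of conditional likelihoods that eliminate $\eta$ have this property. So does the pairwise decorrelated score of Tan et al. (2016, equation (9)), with its other arguments fixed at their true values.

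THEOREM 3. *At $(\vartheta,\eta)=(0,\eta^0)$, which defines a member of $\mathcal M_p$ with no latent variation, every nuisance-free $\phi$ satisfies*
$$E(\phi^2)\ \ge\ \frac{\exp(cp/R)}{8R^2}\,\{E(\partial\phi/\partial\vartheta)\}^2 .$$

The sandwich variance $E(\phi^2)/\{E(\partial\phi/\partial\vartheta)\}^2$ can therefore be polynomial in $p$ only if $R$ is at least of order $p/\log p$. For $R$ of order $\log p$ it is at least $\exp(c'p/\log p)$ for some $c'>0$, although Algorithm 1 can then recover the graph from polynomially many subjects.

## 4. DISCUSSION

For the binary models considered here, identification needs two replicates, graph recovery on a polynomial budget needs order $\log p$, and exactly unbiased estimating functions with polynomial variance need at least order $p/\log p$. A design chosen on grounds of identification alone may therefore be badly inadequate.

Our bounds leave some questions open. The constants multiplying $R$ in Theorems 1 and 2 do not match, and we have not optimised the power of $p$ in Theorem 2. The lower bound uses a growing number of latent variables, whereas the asymptotics of Tan et al. (2016) hold that number fixed; the minimax sample size for a bounded number remains to be determined. Finally, the lower bound applies to the semiparametric family because that family contains the Ising model, but the upper bound is proved only for binary graphs with hubs.

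## SUPPLEMENTARY MATERIAL

## S1. PROOF OF PROPOSITION 1

We have $\hat h^+(0)=1$ and $\hat h^+(1)=I(T=0)$, with means $1$ and $\pi$. Also $\hat h^-(0)=I(T<d)$ and $\hat h^-(1)=(T+1)\wedge d$. Their means are
$$1-(1-\pi)^d\qquad\text{and}\qquad\sum_{s=0}^{d-1}(1-\pi)^s=\pi^{-1}\{1-(1-\pi)^d\}.$$
This proves (a).

The binomial series $\sum_Mg_M(z)y^M=(1-y)^{z-1}$ gives $E\{g_T(z)\}=\pi^z$. For $|z|\le2$, we have $|g_M(z)|\le(M+1)(M+2)/2$. Thus $\hat h^\sigma(z)-g_T(\sigma z)$ vanishes when $T<d$, and otherwise has modulus at most $(T+2)^2$. Hence
$$|h^\sigma(z)-\pi^{\sigma z}|\le\sum_{M\ge d}(M+2)^2e^{-\alpha M}\le Ce^{-\alpha d/2}.$$
Part (b) follows because $|\pi^{-\sigma z}|\le\alpha^{-2}$.

For (c), both $g_M(z)$ and $g_M(-z)$ have norm $\prod_{s\le M}(1+y/s)\le e^{dy}$ when $M\le d$. Subtracting $I(T\ge d)$ can only remove the constant term. □

## S2. PROOF OF THEOREM 1

### S2·1. *A technical lemma*

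Since $e^{2\psi(t)}=1+(A+A^{-1}-2)t/(t+1)^2$, the function $\psi$ is smooth and strictly decreasing on $[2,3]$. Let $\bar\psi$ be the midpoint of $\psi([2,3])$. Fix an integer $\ell\ge1$, depending only on $a$, such that $\bar\psi\pm2a/\ell\in\psi([2,3])$.

Put $J=4R+1$ and $N=2J+1$. For real $s\in[-2J,2J]$, define $t_s\in[2,3]$ by
$$\psi(t_s)=\bar\psi+\frac{as}{\ell J}.\tag{S1}$$
In §§ S2 and S5, sums over $s$ run over the integers $-J,\dots,J$.

LEMMA S1. *There are numbers $\chi_s\in[-1/2,1/2]$ such that $\sum_s\chi_sf(t_s)=0$ whenever $f$ is a product of at most $2R$ functions of the form* (3)*, including $f=1$, and such that*
$$\gamma:=\frac1N\sum_s\chi_s\frac sJ\in[e^{-CR},1/2].$$

The proof is in § S5.

### S2·2. *Construction of the latent distributions*

Let $\lambda=\gamma/6$. For an integer $w$, put
$$\tau_w=\tanh(\lambda w/J),\qquad \mu_w(s)=(1-\tau_w\chi_s)/N\quad(s=-J,\dots,J).$$
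By Lemma S1, $\mu_w$ is a probability distribution with $\mu_w(s)\ge1/(2N)$. Define a Markov chain $W_0,\dots,W_q$ by $W_v=W_{v-1}+S_v$, where $S_v$ has distribution $\mu_{W_{v-1}}$ given the past.

Under hypothesis 0, set $\beta_{12}=0$ and $W_0=0$. Under hypothesis 1, set $\beta_{12}=a$ and $W_0=\ell J$. In both cases $\beta_{12}=aW_0/(\ell J)$.

Give the $v$th positive pair the parameter $t_{S_v}$, and give every negative pair the parameter $t_{W_q/q}$. The latter is well defined, since $q\ge\ell$ for large $p$ and so $|W_q|\le2qJ$. This specifies $G^0$ and $G^1$. By (S1), every path of the chain satisfies
$$\beta_{12}+\sum_{v=1}^q\psi(t_{S_v})-q\psi(t_{W_q/q})=\frac a{\ell J}\Big(W_0+\sum_{v=1}^qS_v-W_q\Big)=0 .$$
Thus (2) holds, both models belong to $\mathcal M_p$, and parts (a) and (b) follow.

### S2·3. *Bound on the total variation distance*

Under either hypothesis, the hub values in the $R$ replicates are uniform and independent of the chain. We condition on them throughout, and obtain a bound that does not depend on their values.

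Given the chain, the pairs are independent. The $v$th positive pair yields data $\xi\in\{-1,1\}^{2R}$ with probability $f_\xi(t_{S_v})$. Here $f_\xi$ is a product of $2R$ functions of the form (3), and $\sum_\xi f_\xi=1$.

Let $L_v(w)$ be the distribution of the data from positive pairs $v+1,\dots,q$ and from all negative pairs, when the chain is started at $W_v=w$. To define it for every integer $w$, truncate $W_q/q$ to $[-2J,2J]$; this has no effect under either hypothesis. We must compare $L_0(0)$ with $L_0(\ell J)$. Put
$$\Delta L_v(w)=L_v(w+1)-L_v(w),\qquad D_v(w)=\|\Delta L_v(w)\|_1,\qquad\delta_w=\tau_{w+1}-\tau_w,$$
where $\|\cdot\|_1$ is the sum of absolute values. Note that $0\le\delta_w\le\lambda/J$.

*A recursion for $D_v$.* The Markov property gives
$$L_{v-1}(w)(\xi,\cdot)=\sum_s\mu_w(s)f_\xi(t_s)L_v(w+s).$$
Taking differences,
$$\Delta L_{v-1}(w)(\xi,\cdot)=\sum_s\mu_{w+1}(s)f_\xi(t_s)\Delta L_v(w+s)-\frac{\delta_w}N\sum_s\chi_sf_\xi(t_s)L_v(w+s).$$
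Let $\Xi_\xi(s)=\sum_{s'\le s}\chi_{s'}f_\xi(t_{s'})$. By Lemma S1, $\Xi_\xi(J)=0$, so summation by parts has no boundary terms. We obtain
$$\Delta L_{v-1}(w)(\xi,\cdot)=\sum_s\Big\{\mu_{w+1}(s)f_\xi(t_s)+\frac{\delta_w}N\Xi_\xi(s)\Big\}\Delta L_v(w+s).\tag{S2}$$

We claim that the coefficients in braces are non-negative. Each function (3) is log-concave in $\log t$, and $t_s$ is monotone in $s$, so $s\mapsto f_\xi(t_s)$ is unimodal. For each $s$, therefore, $f_\xi(t_{s'})\le f_\xi(t_s)$ either for all $s'\le s$ or for all $s'\ge s$. Since also $\Xi_\xi(s)=-\sum_{s'>s}\chi_{s'}f_\xi(t_{s'})$, in both cases $|\Xi_\xi(s)|\le Nf_\xi(t_s)/2$. The coefficient is thus at least
$$f_\xi(t_s)\{1/(2N)-\lambda/(2J)\}\ge0,$$
because $N\le3J$ and $\lambda\le1/12$.

We may now take norms in (S2) and sum over $\xi$. With $\Xi(s)=\sum_{s'\le s}\chi_{s'}$, this gives
$$D_{v-1}(w)\le\sum_s\kappa_w(s)D_v(w+s),\qquad\kappa_w(s)=\mu_{w+1}(s)+\frac{\delta_w}N\Xi(s)\ge0.\tag{S3}$$

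*A drift inequality for $\kappa_w$.* We have $\sum_s\Xi(s)=\sum_s\chi_s(J+1-s)=-NJ\gamma$. Since $|\tanh''|\le1$, we also have $J\delta_w\ge\lambda(1-\tau_w^2)-\lambda^2/2$. Hence
$$\sum_s\kappa_w(s)=1-\gamma J\delta_w\le\min\{1,\ 1-\gamma\lambda(1-\tau_w^2)+\lambda^2\}.\tag{S4}$$
Next, $\sum_s\mu_{w+1}(s)s/J=-\gamma\tau_{w+1}$. Using the shorter of the two sums that represent $\Xi(s)$ gives $|\Xi(s)|\le J/2$. Therefore
$$\Big|\sum_s\kappa_w(s)\frac sJ+\gamma\tau_w\Big|\le\gamma\delta_w+\frac{J\delta_w}2\le\lambda.\tag{S5}$$

Let $\Phi(w)=\cosh(\lambda w/J)$ and $x=\lambda s/J$. The ratio $\Phi(w+s)/\Phi(w)=\cosh x+\tau_w\sinh x$ is a convex combination of $e^x$ and $e^{-x}$. Since $e^{\pm x}\le1\pm x+x^2$ for $|x|\le1$, the ratio is at most $1+\tau_wx+\lambda^2$. By (S4) and (S5),
$$\begin{aligned}\sum_s\kappa_w(s)\frac{\Phi(w+s)}{\Phi(w)}&\le\{1-\gamma\lambda(1-\tau_w^2)+\lambda^2\}+(-\gamma\lambda\tau_w^2+\lambda^2)+\lambda^2\\&=1-\gamma\lambda+3\lambda^2=1-\gamma^2/12.\end{aligned}\tag{S6}$$

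*Conclusion.* We have $D_q\le2\le2\Phi$. Backward induction using (S3) and (S6) gives $D_0(w)\le2\Phi(w)\exp(-q\gamma^2/12)$. It follows that
$$\mathrm{TV}\{L_0(0),L_0(\ell J)\}\le\frac12\sum_{w=0}^{\ell J-1}D_0(w)\le\ell J\cosh(\ell)\exp(-q\gamma^2/12).$$
As $q\ge p/8$ and $\gamma\ge e^{-CR}$, averaging over the hub values proves (c).

If an estimator is correct with probability at least $3/4$ under both hypotheses, the two distributions of $n$ subjects are at total variation distance at least $1/2$. That distance is at most $n$ times the bound in (c), which gives the bound on $n^*(p,R)$. □

### S2·4. *Proof of Remark* 1

Introduce a latent variable $I_{vws}\in\{0,1\}$ for each $v$ and each attainable value $(w,s)$ of $(W_{v-1},S_v)$. There are $O(p^2R^2)$ of them. Encode a path by setting the corresponding variables to one and the rest to zero.

On such encodings, the field $\eta$ and the log-probability of the path are affine functions of $I$. So is the log normalising constant of $P_{\beta,\eta}$, since under (2) it is a constant plus one term for each pair. The joint log-probability of $(X,I)$ thus agrees on encodings with a pairwise function whose interactions among the observed nodes are $\beta$.

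Subtract from this function $\Lambda$ times the quadratic
$$\sum_v\Big(1-\sum_{w,s}I_{vws}\Big)^2+\sum_{v<q}\ \sum_{w,s,w',s':\,w'\ne w+s}I_{vws}I_{v+1,w',s'}.$$
This quadratic is zero on encodings of paths and at least one elsewhere. The result defines a pairwise binary model in which $X$ given $I$ has the form (1). As $\Lambda\to\infty$, the distribution of its field converges in total variation to $G^0$ or $G^1$, as appropriate. □

## S3. PROOF OF THE UPPER BOUNDS

### S3·1. *Selection of the hubs*

LEMMA S2. *Suppose that $|\hat\theta^B_{jl}-\theta_{jl}|\le\zeta/8$ for all $j<l$ and every $B$ that meets every edge and has $k\le|B|\le2k$. Then steps* 2 *and* 3 *of Algorithm* 1 *return the true graph.*

*Proof.* Let $B^*$ be a set of $k$ nodes meeting every edge. Its supersets also meet every edge, so $B^*$ passes step 2. For any $\hat B$ that passes, taking $B'=B^*$ gives $|\hat\theta^{\hat B}_{jl}-\theta_{jl}|\le3\zeta/8$. Finally, $\theta_{jl}=1$ for a non-edge and $|\theta_{jl}-1|\ge\zeta$ for an edge. □

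### S3·2. *Proof of Proposition* 2

By Hoeffding's inequality and a union bound, with probability at least $3/4$ all empirical cell probabilities on at most $2k+1$ nodes have error at most $C(n^{-1}\log p)^{1/2}$. The true probabilities are at least $\alpha$. Substituting the empirical probabilities in (5) therefore estimates $\log\theta_{jl}$ with error at most $Cp(n^{-1}\log p)^{1/2}$, for every $B$ that meets every edge. For $n$ a large multiple of $p^2\log p$, Lemma S2 applies. □

### S3·3. *Proof of Theorem* 2

Put
$$K=4+\lceil4^{k+2}/\alpha\rceil,\qquad d=\min\{\lfloor R/K\rfloor,\lceil(4/\alpha)\log p\rceil\},\qquad\rho=C_1e^{-\alpha d/2}.$$
There is a constant $R_0$ such that $d\ge1$ and $\rho\le1/2$ whenever $R\ge R_0$ and $p$ is large. Suppose first that $R\ge R_0$. Fix $j<l$ and a set $B$ that meets every edge, and write $\theta=\theta_{jl}$.

*The event $\mathcal E$.* Given $\eta$, each count in the definition of $\mathcal E$ is binomial with mean at least $\alpha(K-4)d\ge4^{k+2}d$. By Chebyshev's inequality, it is below half its mean with probability at most $4^{-k-1}$. There are at most $4^k$ counts, so $\mathrm{pr}(\mathcal E\mid\eta)\ge1/2$.

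*The bias.* Condition on $\eta$ and on the values of $X_B$ in the last $R-4d$ replicates. On $\mathcal E$, the factorisation (4) shows that all the trials are independent, and that those for factor $v$ have success probability $\pi_v$. Therefore
$$F(z):=E\{\hat F(z)\}=\int\mathrm{pr}(\mathcal E\mid\eta)\prod_vh_v^{\sigma_v}(z)\,dG(\eta).$$
By (5) and Proposition 1(a), $F(1)=\theta F(0)$. By (5) and Proposition 1(b),
$$E(U)=F(0)\ge\tfrac12(1-\rho)^{4p}\ge\tfrac12e^{-8p\rho},\qquad\max_{|z|=2}|F(z)|\le e^{8b+4p\rho}.$$
Cauchy's inequality bounds the modulus of the coefficient of $z^s$ in $F$ by $2^{-s}e^{8b+4p\rho}$. Summing over $s>m$ gives
$$|E(V-\theta U)|=|E(V)-F(1)|\le2^{1-m}e^{8b+12p\rho}E(U).$$
Choose $m=\lceil C_2(1+p\rho)\rceil$, with the constant $C_2$ large enough that the right-hand side is at most $\zeta E(U)/32$.

*The stochastic error.* We have $U\in\{0,1\}$. The norm $\|\cdot\|_\rho$ is submultiplicative, and $\log(1/\rho)\le d$. Proposition 1(c) thus yields
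$$|V|\le\rho^{-m}\|\hat F\|_\rho\le\exp(md+4pd\rho)\le\exp\{Cd(1+p\rho)\}.$$
Apply Hoeffding's inequality to $U$ and $V-\theta U$, with tolerance $\zeta E(U)/32$, and take a union bound over the at most $p^{2k+2}$ choices of $(B,j,l)$. Provided that
$$n\ge\exp\{Cd(1+p\rho)\}\log p,\tag{S7}$$
with probability at least $3/4$ we have $\bar U\ge E(U)/2$ and $|\bar V-\theta\bar U|\le\zeta E(U)/16$ for all these choices. Then $|\hat\theta^B_{jl}-\theta_{jl}|\le\zeta/8$, and Lemma S2 applies.

By the choice of $d$, we have $d\le C\log p$ and
$$dp\rho\le Cpe^{-\alpha d/4}\le C(1+pe^{-cR}).$$
Hence the right-hand side of (S7) is at most $p^C\exp(Cpe^{-cR})$.

*The case $2\le R<R_0$.* Let $V$ indicate that $(X^1,X^2)$ equals the two configurations $x^{(\nu)}$ of positive sign, in a fixed order. Define $U$ in the same way from the two configurations of negative sign. Then $E(V)=\theta E(U)$, and $E(U)\ge\alpha^{2p}$ by (4). The same use of Hoeffding's inequality shows that $e^{Cp}$ subjects suffice. Since $R$ is bounded, this has the required form.

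Finally, for each subject and each $(B,j,l)$, computing (6) requires the product of at most $4p$ polynomials of degree at most $d$. This gives the bound on the number of operations. □

### S3·4. *Proof of Corollary* 1 *and Remark* 2

Take logarithms in Theorems 1 and 2. When $R$ is at most a small multiple of $\log p$, the terms $pe^{-CR}$ and $pe^{-cR}$ exceed $p^{3/4}$, and so absorb the logarithmic terms after a change of constants. When $R$ is at least a large multiple of $\log p$, we have $pe^{-cR}\le1$. This proves Corollary 1.

For Remark 2, suppose that $B$ contains the single hub and $|B|\le2$. Summing over the nodes outside $B\cup\{j,l\}$ changes only the field at the hub. The marginal distribution on $B\cup\{j,l\}$ therefore has the form (1) with the same weights, and its cell probabilities are at least $\alpha^4$. The two indicator statistics above, formed on these nodes alone, satisfy $E(V)=\theta E(U)$ and $E(U)\ge\alpha^8$. Hoeffding's inequality and Lemma S2, with $k=1$, complete the proof. □

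## S4. PROOF OF THEOREM 3

The first step is the information bound of Godambe (1976). At $\vartheta=0$, the statistic $X^+=\sum_rX^r$ is complete and sufficient for $\eta$ ranging over an open set. Hence $E(\phi\mid X^+)=0$. Let $Y=\sum_rX_1^rX_2^r$. Differentiating $E(\phi)=0$ in $\vartheta$ gives
$$-E(\partial\phi/\partial\vartheta)=E(\phi Y)=E\{\phi\,(Y-\hat Y)\}$$
for any function $\hat Y$ of $X^+$. By the Cauchy–Schwarz inequality, it suffices to find $\hat Y$ with $E\{(Y-\hat Y)^2\}\le8R^2e^{-cp/R}$.

Let $Z$ and $Z'$ be the variables in a positive pair, with fields $(\log2)/2$ and $-(\log2)/2$. Then
$$E(Z-Z'\mid x_1,x_2)=\frac{2\sinh(\log2)}{\cosh(\log2)+\cosh\{2a(x_1+x_2)\}}=u_0-u_1x_1x_2,$$
where $u_0$ and $u_1>0$ depend only on $a$.

Let $\bar Z$ be the average of $\sum_r(Z^r-Z'^r)$ over the $q$ positive pairs. It is a function of $X^+$. Given the hubs, $\bar Z$ has mean $Ru_0-u_1Y$, and $q\bar Z$ is a sum of $2qR$ independent variables with values $\pm1$.

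Let $\hat Y$ be the integer in $[-R,R]$ nearest to $(Ru_0-\bar Z)/u_1$. By Hoeffding's inequality,
$$\mathrm{pr}(\hat Y\ne Y)\le\mathrm{pr}(|\bar Z-Ru_0+u_1Y|\ge u_1/2)\le2\exp\{-qu_1^2/(16R)\}.$$
Since $|Y-\hat Y|\le2R$ and $q\ge p/8$, the result follows. □

## S5. PROOF OF LEMMA S1

Let
$$\Pi(t)=(t+A)^{2R}(t+A^{-1})^{2R}(t+1)^{4R+1},\qquad\omega_s=\frac{\Pi(t_s)}{\prod_{s'\ne s}(t_s-t_{s'})}.$$
The polynomial $\Pi$ has degree $2J-1$. For any function $f$, the sum $\sum_s\omega_sf(t_s)$ is the divided difference of $\Pi f$ of order $2J$ at the points $t_s$. If $f$ is a product of at most $2R$ functions of the form (3), then $\Pi f$ is a polynomial of degree at most $2J-1$, and the sum vanishes.

For $u>0$, the function $\{\Pi(t)-\Pi(-u)\}/(t+u)$ is a polynomial in $t$ of degree $2J-2$. The divided difference of $(t+u)^{-1}$ of order $2J$ is $\prod_s(t_s+u)^{-1}$. Hence
$$\sum_s\frac{\omega_s}{t_s+u}=\frac{\Pi(-u)}{\prod_s(t_s+u)}.$$
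Moreover,
$$2\psi(t)=\int_{1/A}^A\frac{\mathrm{sign}(u-1)}{t+u}\,du,\qquad\mathrm{sign}(u-1)\,\Pi(-u)=-|\Pi(-u)|.$$
Using (S1) and $\sum_s\omega_s=0$, we obtain
$$-\frac a\ell\sum_s\omega_s\frac sJ=-\sum_s\omega_s\psi(t_s)=\frac12\int_{1/A}^A\frac{|\Pi(-u)|}{\prod_s(t_s+u)}\,du\ge\frac{\{(A-1)/3\}^{2J}}{2(A+3)^{N}}\ge e^{-CR}.\tag{S8}$$
For the first inequality we restricted the integral to the middle third of $[1,A]$, where every linear factor of $|\Pi(-u)|$ is at least $(A-1)/3$.

Since $\psi$ is Lipschitz on $[2,3]$, equation (S1) gives $|t_s-t_{s'}|\ge c|s-s'|/J$. Also,
$$\prod_{s'\ne s}|s-s'|=(J+s)!\,(J-s)!\ge(J!)^2\ge(J/e)^{2J}.$$
Thus $|\omega_s|\le(A+3)^{2J-1}(e/c)^{2J}\le e^{CR}$.

Set $\chi_s=-\omega_s/(2\max_{s'}|\omega_{s'}|)$. Then $|\chi_s|\le1/2$, so $\gamma\le1/2$, and (S8) gives $\gamma\ge e^{-CR}$. □
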